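# Exact Global Minimax Constants for Deconvolution with Supersmooth Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A density with bounded $m$th derivative is observed through supersmooth errors. Fan (1992) found the optimal rate for estimating its $l$th derivative under weighted $L_p$-loss. We find the exact asymptotic minimax constant for all integers $0\le l<m$, all $1\le p\le\infty$ and all integrable weights. It is a multiple of the $L_p$-norm of Euler's perfect spline of degree $m-l$, and one kernel estimator attains it for all $p$ at once. The error characteristic function is assumed to have no zeros, and its derivative to decay at the same exponential rate as the function itself; normal and Cauchy errors qualify. For finite $p$ the result also holds for any noise level $\sigma_n\le1$ with $n\sigma_n^{2m+1}\to\infty$. The main tool is a sharp $L_p$-inequality for the remainder of Favard's kernel.

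*Abbreviated title.* Exact Deconvolution Constants.
*AMS subject classification.* Primary 62G20. Secondary 62G07, 41A44.
*Key words and phrases.* Deconvolution, Euler splines, Favard kernel, $L_p$-norm, minimax risks, exact constants.

## 1. Introduction

Suppose that we observe
$$Y_j=X_j+\sigma\varepsilon_j,\qquad j=1,\dots,n,$$
where all the $X_j$ and $\varepsilon_j$ are independent. The $X_j$ have an unknown density $f$, and the $\varepsilon_j$ have a known characteristic function $\phi_\varepsilon$. The noise level $\sigma=\sigma_n\in(0,1]$ is known. The classical problem has $\sigma=1$.

Fix integers $0\le l<m$ and put $r=m-l$. Let $\mathcal C_{m,B}$ be the class of densities for which $f^{(m-1)}$ is absolutely continuous and $|f^{(m)}|\le B$ almost everywhere. Let $w\ge0$ be a weight, normalized so that $\int w=1$, and let $\|\cdot\|_{wp}$ be the norm of $L_p(w\,dx)$. We study the minimax risk
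$$\mathcal R_{n,p}=\inf_{\hat T_n}\ \sup_{f\in\mathcal C_{m,B}}E_f\|\hat T_n-f^{(l)}\|_{wp}.$$
The standard estimator (Carroll and Hall (1988), Stefanski and Carroll (1990)) is
$$\hat f_n^{(l)}(x)=\frac1{2\pi}\int(-it)^le^{-itx}\phi_K(ht)\frac{\hat\phi_n(t)}{\phi_\varepsilon(\sigma t)}\,dt, \tag{1.1}$$
where $\hat\phi_n$ is the empirical characteristic function, $\phi_K$ is the Fourier transform of a kernel $K$, and $h$ is a bandwidth.

For $\sigma=1$ and $|\phi_\varepsilon(t)|$ decaying like $\exp(-|t|^\beta/\gamma)$, Theorems 1 and 2 of Fan (1992) show that $\mathcal R_{n,p}$ is of order $(\log n)^{-r/\beta}$. At so slow a rate the constant matters: for normal errors and $r=2$, a factor of two in the risk costs as much as squaring the sample size.

Exact constants are known for classes defined by quadratic constraints on the Fourier transform. Efromovich (1997) treated periodic densities of Sobolev type. Butucea and Tsybakov (2008) treated supersmooth densities under pointwise and $L_2$ risks. Fan and Koo (2002) and Lounici and Nickl (2011) obtained rates over Besov classes in $L_2$ and $L_\infty$, respectively. We know of no published exact constant for $\mathcal R_{n,p}$.

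Under conditions (2.1) and (2.2) below, we prove for $\sigma=1$ that
$$\mathcal R_{n,p}=(1+o(1))\,B\,\kappa_{r,p}\Big(\frac2{\gamma\log n}\Big)^{r/\beta},\qquad 1\le p\le\infty,$$
with $\kappa_{r,p}$ explicit. For finite $p$ this does not follow from a pointwise analysis. The worst bias of the optimal estimator corresponds to the larger constant $\kappa_{r,\infty}$ at every point, and one has to show that it cannot be that large at too many points at once.

Section 2 contains the main theorems, and Section 3 discusses the noise level. Section 4 relates the argument to earlier ideas. The proofs are in Section 5.

## 2. Optimal Global Constants

Write $\mathbb M$ for the mean of a periodic function over a period. The Euler splines are
$$\mathcal E_j(x)=\frac4\pi\sum_{k=1,3,5,\dots}\frac{\sin(kx-j\pi/2)}{k^{j+1}},$$
so that $\mathcal E_0=\operatorname{sgn}\sin$ and $\mathcal E_j'=\mathcal E_{j-1}$. Put
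$$\kappa_{r,p}=(\mathbb M|\mathcal E_r|^p)^{1/p},\qquad \kappa_{r,\infty}=\max|\mathcal E_r|,$$
$$N=n\sigma^{2m+1},\qquad \tau_n=\sigma\Big(\frac2{\gamma\log N}\Big)^{1/\beta},$$
where $\beta,\gamma>0$. We assume that $N\to\infty$, which is automatic for fixed $\sigma$.

For the lower bound, suppose that $\phi_\varepsilon$ is continuously differentiable outside a bounded interval and that
$$|\phi_\varepsilon(t)|+|\phi_\varepsilon'(t)|\le\exp\{-(1+o(1))|t|^\beta/\gamma\}\qquad(|t|\to\infty). \tag{2.1}$$

**Theorem 1.** *Under (2.1), if $N\to\infty$, then for all $1\le p\le\infty$,*
$$\liminf_{n\to\infty}\tau_n^{-r}\mathcal R_{n,p}\ge B\kappa_{r,p}.$$

For the upper bound, suppose that $\phi_\varepsilon$ has no zeros and that
$$|\phi_\varepsilon(t)|\ge\exp\{-(1+o(1))|t|^\beta/\gamma\}\qquad(|t|\to\infty). \tag{2.2}$$
We use Favard's kernel $K_r$. Its Fourier transform vanishes for $|t|\ge1$ and equals
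$$\phi_{K_r}(t)=t^r\sum_{j\in\mathbb Z}\frac{(-1)^{j(r+1)}}{(t+2j)^r},\qquad |t|<1,$$
with symmetric summation. For instance, $\phi_{K_1}(t)=(\pi t/2)\cot(\pi t/2)$. The bandwidth is
$$h=\sigma/s_n,\qquad\text{where}\quad s_n^{2m+3}=N\mu(s_n)^2,\quad \mu(s)=\min_{|t|\le s}|\phi_\varepsilon(t)|. \tag{2.3}$$
This equation has a unique positive solution, and $s_n\to\infty$.

**Theorem 2.** *Assume (2.2), with $\phi_\varepsilon$ free of zeros, and $N\to\infty$. Let $\hat f_n^{(l)}$ be given by (1.1) with kernel $K_r$ and bandwidth (2.3). Then for all $1\le p<\infty$,*
$$\limsup_{n\to\infty}\tau_n^{-r}\sup_{f\in\mathcal C_{m,B}}E_f\|\hat f_n^{(l)}-f^{(l)}\|_{wp}\le B\kappa_{r,p}.$$
*If $\inf_n\sigma_n>0$, this also holds for $p=\infty$, even with the supremum norm over the whole line.*

The estimator does not depend on $p$, $w$ or $B$. Both error conditions hold for normal, Cauchy and other symmetric stable laws, and for finite scale mixtures of centered normal laws.

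To describe the bias, let $P_y(u)=y/\{\pi(u^2+y^2)\}$ and define
$$R_r(u)=\int_0^\infty P_y(u)\,\nu_r(dy),\qquad 
\nu_r(dy)=\frac{y^{r-1}\,dy}{(r-1)!}\times\begin{cases}1/\sinh y,& r\text{ odd},\\ 1/\cosh y,& r\text{ even}.\end{cases}$$
Put $G_r(u)=R_r(u)\sin u$ for odd $r$, and $G_r(u)=R_r(u)\cos u$ for even $r$. The bias is a rescaled convolution of $f^{(m)}$ with $G_r$; see (5.2). Theorem 2 rests on the following inequality.

**Theorem 3.** *Let $r\ge1$, and let $g$ be a measurable real function of any period with $|g|\le1$. Then*
$$\mathbb M(|G_r*g|-c)_+\le\mathbb M(|\mathcal E_r|-c)_+\qquad\text{for all }c\ge0.$$
*In particular, $\mathbb M|G_r*g|^p\le\kappa_{r,p}^p$ for $1\le p<\infty$. Also, $\int|G_r|=\kappa_{r,\infty}$.*

The transform $\phi_{K_r}$ has corners at $\pm1$, so $K_r$ has no finite first absolute moment. It therefore violates Condition 1 of Fan (1992). The next result shows that no kernel and bandwidth admitted in Fan's Theorem 2 attains the constant.

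**Theorem 4.** *Suppose that $\phi_\varepsilon$ has no zeros, that $K$ is real with $\int(1+|x|)|K(x)|\,dx<\infty$, and that $\phi_K$ vanishes outside $[-M_0,M_0]$. If $h\to0$ and $\liminf h/(M_0\tau_n)\ge1$, then for all $1\le p\le\infty$ the estimator (1.1) satisfies*
$$\liminf_{n\to\infty}\tau_n^{-r}\sup_{f\in\mathcal C_{m,B}}E_f\|\hat f_n^{(l)}-f^{(l)}\|_{wp}>B\kappa_{r,p}.$$

**Remark 1.** The bound on $\phi_\varepsilon'$ in (2.1) takes the place of Fan's tail condition on $\varepsilon$. We do not claim the constant under his tail condition alone. Butucea and Tsybakov (2008) impose similar bounds on two derivatives. If $\varepsilon$ has moments of all orders, the bound on $\phi_\varepsilon'$ follows from that on $\phi_\varepsilon$, by the Landau–Kolmogorov inequality on half-lines.

## 3. The Effect of the Noise Level

Fan (1992) asked how much noise can be present before deconvolution becomes harder than ordinary density estimation. Small-noise asymptotics were developed further by Delaigle (2008) and by van Es and Gugushvili (2008).

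Let $p<\infty$, and assume the error conditions of Theorems 1 and 2. If $\sigma_n=O(n^{-1/(2m+1)})$, which is Fan's small-noise regime, the ordinary rate $n^{-r/(2m+1)}$ is attainable. This also follows from the estimates of Section 5.2 with $h=n^{-1/(2m+1)}$. If instead $N\to\infty$, Theorems 1 and 2 give
$$\mathcal R_{n,p}\sim B\kappa_{r,p}\,n^{-r/(2m+1)}\,N^{r/(2m+1)}\Big(\frac2{\gamma\log N}\Big)^{r/\beta}.$$
Passing to subsequences, we see that the ordinary rate is attainable if and only if $\sigma_n=O(n^{-1/(2m+1)})$. The display gives the exact price of any noise level of larger order.

For example, with standard normal $\varepsilon_j$, $m=2$ and $l=0$,
$$\mathcal R_{n,p}\sim\frac{\kappa_{2,p}B\sigma^2}{\log(n\sigma^5)},\qquad \kappa_{2,1}=\frac{\pi^2}{12},\quad \kappa_{2,2}=\frac{\pi^2}{\sqrt{120}}.$$
For fixed $\sigma$ this extends to $p=\infty$, with $\kappa_{2,\infty}=\pi^2/8$. For Lipschitz densities the constant is $\kappa_{1,p}=(\pi/2)(p+1)^{-1/p}$.

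## 4. Further Remarks

**Remark 2.** The kernel $K_r$, the sign pattern of $G_r$ and the identity $\int|G_r|=\kappa_{r,\infty}$ are classical. They go back to Favard, Akhiezer and Krein; see Korneichuk (1991). The constant $\kappa_{r,p}$ occurs in the work of Taikov (1965), which in dual form bounds the $L_p$-norm of periodic functions that have a bounded $r$th derivative and no low frequencies. The bias of a kernel estimator does have low frequencies, so that result does not give Theorem 3.

**Remark 3.** The connection between exact minimax constants and deterministic recovery problems is due to Korostelev (1993) and Donoho (1994). Our lower bound is a hypercube argument in the manner of Assouad (1983) and Fan (1992). Bounding an approximation error by a weighted average of differences, as in Section 5.3, is in the tradition of Chernykh (1967). Lemma 2 uses the fact that recoupling variables with Cauchy tails can shift the center of their sum, a phenomenon studied by Puccetti, Rigo, Wang and Wang (2019).

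## 5. Proofs

Write $\mathcal Fg(t)=\int e^{-itx}g(x)\,dx$ and $g_h=h^{-1}g(\cdot/h)$. Constants $C$ do not depend on $n$ or $f$. We use Fejér's lemma: if $\Xi$ is bounded and periodic and $u$ is integrable, then $\int\Xi(x/h)u(x)\,dx\to\mathbb M\Xi\int u$ as $h\to0$.

Let $Q_j$ be the Fejér mean of $\mathcal E_j$, of an order that does not depend on $j$. Then $Q_j'=Q_{j-1}$ and $|Q_0|\le1$. As the order grows, $Q_r\to\mathcal E_r$ uniformly.

### 5.1. Proof of Theorem 1

Since $\|\cdot\|_{w\infty}\ge\|\cdot\|_{wp}$ and $\kappa_{r,p}\to\kappa_{r,\infty}$, we may assume that $p<\infty$. Fix $0<\eta<1/2$ and $A>0$.

*The perturbation.* There are $L>0$ and a real Schwartz function $\psi$ such that $\mathcal F\psi=0$ on $(-1+\eta,1-\eta)$ and
$$\sum_{i\in\mathbb Z}|\psi^{(m)}(x-iL)|\le1+\eta,\qquad \frac1L\int_0^L|\psi^{(l)}|^p\ge(1-\eta)^p\kappa_{r,p}^p. \tag{5.1}$$
To construct them, take a Schwartz probability density $\rho$ with $\mathcal F\rho$ supported in $[-\eta,\eta]$. By dilating it, make $\|\rho^{(j)}\|_1$ as small as desired for $1\le j\le m$. Put $\chi=\rho*1_{[0,L]}$ and $\psi=\chi Q_m$. Then
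$$\sum_i\chi(x-iL)=1,\qquad \sum_i|\chi^{(j)}(x-iL)|\le\|\rho^{(j)}\|_1,$$
and $L^{-1}\int_0^L(1-\chi)\to0$ as $L\to\infty$. Leibniz's rule gives (5.1) when $L$ and the order of $Q_m$ are large. The spectrum of $\psi$ lies within $\eta$ of the odd integers.

*The hypotheses.* Let $f_0$ be a Cauchy density, with scale so large that $|f_0^{(m)}|\le\eta B$. Put
$$b=\frac{1-\eta}{1+\eta}B,\qquad h=\frac{1-\eta}{1+\eta}\tau_n,\qquad \Delta_i(x)=bh^m\psi(x/h-iL).$$
Let $i$ range over the $O(1/h)$ indices for which $J_i=[iLh,(i+1)Lh)$ meets $[-A,A]$. For $\theta_i=\pm1$, set $f_\theta=f_0+\sum_i\theta_i\Delta_i$.

We have $\int\Delta_i=0$ and $\sum_i|\Delta_i(x)|\le Ch^m/(1+x^2)$. By this and (5.1), for large $n$ we have $f_\theta\in\mathcal C_{m,B}$ and $f_\theta\ge f_0/2$. Since $\sigma\le1$, the density of $Y_1$ is then at least $1/\{C(1+x^2)\}$.

On the support of $\mathcal F\Delta_i$ we have $|\sigma t|\ge(1+\eta)(\frac\gamma2\log N)^{1/\beta}$. By (2.1), there is $c>0$ such that $|\phi_\varepsilon(\sigma t)|^2+|\phi_\varepsilon'(\sigma t)|^2\le N^{-1-c}$ on this support for large $n$. Suppose that $\theta$ and $\theta'$ differ only in coordinate $i$. By Plancherel's identity, the $\chi^2$-distance between the two laws of $Y_1$ is at most
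$$CN^{-1-c}\int(1+x^2)\Delta_i(x)^2\,dx\le CN^{-1-c}h^{2m+1}=o(1/n).$$
So the total variation distance between the two laws of the sample tends to zero, uniformly in $\theta$ and $i$.

*The risk.* Put $D^p=\sum_i\int_{J_i}|\Delta_i^{(l)}|^pw$. Fejér's lemma and (5.1) give
$$\liminf h^{-r}D\ge b(1-\eta)\kappa_{r,p}\Big(\int_{-A}^Aw\Big)^{1/p}.$$
Take $A$ so large that the right side is positive, and let
$$v_i=D^{1-p}|\Delta_i^{(l)}|^{p-1}\operatorname{sgn}(\Delta_i^{(l)})\,1_{J_i}.$$
Then $\sum_i\theta_iv_i$ has norm at most one in the dual of $L_p(w\,dx)$.

Since $|f_\theta^{(l)}-f_0^{(l)}|\le Ch^r$, truncation allows us to assume that $U=\hat T_n-f_0^{(l)}$ satisfies $|U|\le Ch^r$. By Hölder's inequality,
$$\|\hat T_n-f_\theta^{(l)}\|_{wp}\ge\int\Big(\sum_j\theta_j\Delta_j^{(l)}-U\Big)\Big(\sum_i\theta_iv_i\Big)w.$$
Now give $\theta$ the uniform distribution. The expectation of the right side is $D-\sum_i\int E[\theta_iU(x)]v_i(x)w(x)\,dx$. The total variation bound gives $E[\theta_iU(x)]=o(h^r)$, uniformly in $i$, $x$ and the estimator. Hence $\mathcal R_{n,p}\ge D-o(h^r)$. Let $A\to\infty$ and $\eta\to0$. ∎

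### 5.2. Proof of Theorem 2

Taking logarithms in (2.3) and using (2.2), we get $\log N\le(2/\gamma+o(1))s_n^\beta$. Thus $\limsup h/\tau_n\le1$.

*The bias.* The function $G=G_r$ is integrable. Using $\mathcal FP_y(t)=e^{-y|t|}$, and expanding $1/\sinh y$ or $1/\cosh y$ in powers of $e^{-y}$ when $|t|<1$, we find
$$1-\phi_{K_r}(t)=(-1)^{\lfloor r/2\rfloor}(it)^r\,\mathcal FG(t)\qquad(t\in\mathbb R).$$
Consequently
$$f^{(l)}-E_f\hat f_n^{(l)}=(-1)^{\lfloor r/2\rfloor}h^r\,G_h*f^{(m)}. \tag{5.2}$$
By Theorem 3, this is bounded in absolute value by $B\kappa_{r,\infty}h^r$.

Let $p<\infty$, let $I$ be a bounded interval, and let $|g|\le1$. Write $\tilde g$ for the periodic extension of $g|_I$. For $x\in I$,
$$|G_h*g(x)-G_h*\tilde g(x)|\le2\int_{|u|>\operatorname{dist}(x,\partial I)/h}|G(u)|\,du.$$
The right side tends to zero boundedly almost everywhere. Theorem 3, applied to $\tilde g(h\,\cdot)$, therefore gives
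$$\limsup_{h\to0}\sup_{|g|\le1}\int_I|G_h*g|^p\le|I|\kappa_{r,p}^p.$$
Approximate $w$ in $L_1$ by nonnegative step functions, and use $|G_h*g|\le\int|G|$. It follows that the $\|\cdot\|_{wp}$-norm of (5.2) is at most $(B\kappa_{r,p}+o(1))h^r$, uniformly over $\mathcal C_{m,B}$.

*The stochastic term.* Write $\hat f_n^{(l)}(x)=n^{-1}\sum_jZ(x-Y_j)$ and $\mu=\mu(s_n)$. Then
$$\|Z\|_\infty\le Ch^{-l-1}\mu^{-1},\qquad \|Z\|_2^2\le Ch^{-2l-1}\mu^{-2},\qquad n\mu^2h^{2m+1}=s_n^2.$$
The densities in $\mathcal C_{m,B}$ are uniformly bounded. Indeed, on a unit interval $f$ is within $B$ of a Taylor polynomial of degree less than $m$, whose $L_1$-norm is at most $1+B$. So the density of $Y_1$ is uniformly bounded too. As $h,\mu\le1$ for large $n$, we obtain
$$n^{-1}EZ(x-Y_1)^2\le Ch^{2r}s_n^{-2},\qquad n^{-1}\|Z\|_\infty\le Ch^rs_n^{-2}.$$
For $p\ge2$, Rosenthal's inequality gives $E|\hat f_n^{(l)}(x)-E\hat f_n^{(l)}(x)|^p\le C(h^r/s_n)^p$ uniformly in $x$. Thus $E\|\hat f_n^{(l)}-E\hat f_n^{(l)}\|_{wp}=o(h^r)$ for every finite $p$.

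For $p=\infty$ we argue as in Fan (1992). Since $E|\hat\phi_n(t)-E\hat\phi_n(t)|\le n^{-1/2}$,
$$E\|\hat f_n^{(l)}-E\hat f_n^{(l)}\|_\infty\le Cn^{-1/2}h^{-l-1}\mu^{-1}=Ch^r(\sigma s_n)^{-1/2}.$$
This is $o(h^r)$ when $\inf_n\sigma_n>0$. ∎

### 5.3. Proof of Theorem 3

Write $G=G_r$ and $R=R_r$. The function $R$ is positive, even and decreasing on $(0,\infty)$. Let $z=0$ for odd $r$ and $z=-\pi/2$ for even $r$. For $0<t<\pi$ and $a\in\mathbb Z$, put
$$u_a^\pm=z+a\pi\pm t/2.$$
Then
$$G(u_a^\pm)=\pm(-1)^a\sin(t/2)\,R(u_a^\pm). \tag{5.3}$$
The sets $\{u_a^+\}$ and $\{u_a^-\}$ are mirror images of each other. So we can define
$$H(t)=\sum_aR(u_a^+)=\sum_aR(u_a^-),\qquad e(t)=\sin(t/2)H(t).$$

We have $\mathcal FG(k)=(-1)^{\lfloor r/2\rfloor}(ik)^{-r}$ at the odd integers. Comparing Fourier coefficients gives $\sum_a(-1)^aG(u+a\pi)=\pm\frac12\mathcal E_{r-1}(u)$. Hence $e(t)=\pm\frac12\mathcal E_{r-1}(z+t/2)$, with a fixed sign. Since $\mathcal E_r(z+\pi/2)=0$,
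$$|\mathcal E_r(z+s/2)|=\int_s^\pi e(t)\,dt\qquad(0\le s\le\pi).$$
The function $|\mathcal E_r|$ has period $\pi$ and is symmetric about $z$. Its decreasing rearrangement on $[0,1]$ is therefore $\mathcal E^*(\alpha)=\int_{\pi\alpha}^\pi e$. Also, by (5.3), $\int|G|=\int_0^\pi e=\kappa_{r,\infty}$.

We shall prove the following dual inequality. Let $v$ be periodic with values in $\{-1,0,1\}$, let $\alpha=\mathbb M|v|$, and put $V(s)=\int G(u)v(s+u)\,du$. Then
$$\mathbb M|V|\le\int_0^\alpha\mathcal E^*=\alpha\int_0^\pi e(t)\,dt-\int_0^\pi e(t)(\alpha-t/\pi)_+\,dt. \tag{5.4}$$

This implies the theorem. Take $v=\operatorname{sgn}(G*g)1\{|G*g|>c\}$. Then
$$\mathbb M(|G*g|-c)_+=\mathbb M(gV)-c\alpha\le\int_0^\alpha(\mathcal E^*-c)\le\mathbb M(|\mathcal E_r|-c)_+.$$
The moment bounds follow by taking $c=0$ for $p=1$, and by integrating against $p(p-1)c^{p-2}\,dc$ for $p>1$.

**The case $r=1$.** Here $e\equiv1/2$, and the right side of (5.4) is $\pi\alpha/2-\pi\alpha^2/4$.

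First we show that $\mathcal F|G|\ge0$. We have $|G|=G\mathcal E_0$ and $\mathcal E_0(u)=\sum_{k\text{ odd}}2e^{iku}/(i\pi k)$, with bounded symmetric partial sums. Let $t$ be a noninteger, let $k_0$ be the nearest odd integer, and put $s=t-k_0$. From $\mathcal FG(t)=(1-\phi_{K_1}(t))/(it)$ we get
$$\mathcal F|G|(t)=-\frac2\pi\sum_{k\text{ odd}}\frac1{k(t-k)}+\frac{\cot(\pi s/2)}{k_0}=\frac{s\cot(\pi s/2)}{k_0t}\ge0.$$
By continuity, $\mathcal F|G|\ge0$ everywhere. Also $\mathcal F|G|(0)=\pi/2$.

Write $C_v(u)=\mathbb M\{v\cdot v(\cdot+u)\}$. For $x,x'\in\{-1,0,1\}$ we have $|x-x'|=|x|+|x'|-|x||x'|-xx'$. Since $G$ is odd,
$$\mathbb M|V|\le\int_0^\infty|G(u)|\,\{2\alpha-C_{|v|}(2u)-C_v(2u)\}\,du.$$
Expand $C_{|v|}$ and $C_v$ in Fourier series. All their coefficients are nonnegative, and the constant term of $C_{|v|}$ is $\alpha^2$. As $\mathcal F|G|\ge0$, we get $\mathbb M|V|\le\pi\alpha/2-\pi\alpha^2/4$.

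**The case $r\ge2$.** Put $\lambda=t/\pi$ and, for $j\in\mathbb Z$,
$$S(t,j)=\mathbb M\,1\{v(\cdot)=(-1)^jv(\cdot+t+j\pi)\ne0\},$$
$$U(t,j)=(1-\lambda)S(t,j)+\lambda S(t,j-1).$$

**Lemma 1.** *If $q\ge0$ is nondecreasing on $[0,\pi]$, then for every integer $j$,*
$$\int_0^\pi q(t)\,\frac{2U(t,0)+U(t,j)+U(t,-j)}4\,dt\ge\int_0^\pi q(t)(\alpha-t/\pi)_+\,dt.$$

*Proof.* Let $v_s$ agree with $v$ on $[s,s+\pi)$ and satisfy $v_s(x+\pi)=-v_s(x)$. Regard $A_s=\{v_s=1\}$ as a subset of the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Its measure is $\int_s^{s+\pi}|v|$.

The measure of $A_s\cap(A_{s+j\pi}-t)$ equals that of
$$\{x\in[s,s+\pi):v_s(x)=v_{s+j\pi}(x+t)\ne0\}.$$
Splitting this interval at $s+\pi-t$ shows that the mean of this measure over $s$ is $\pi U(t,j)$. So, with $\psi_s=\frac12(1_{A_s}+1_{A_{s+j\pi}})$, the left side of the lemma is the mean over $s$ of
$$\frac1{2\pi}\iint_{\mathbb T^2}\psi_s(x)\psi_s(x')\,q(\operatorname{dist}(x,x'))\,dx\,dx'. \tag{5.5}$$

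We use the rearrangement inequality on the circle (Baernstein and Taylor (1976)). It states that, for bounded nonincreasing $F$, the integral of $F(\operatorname{dist}(x,x'))$ over $A\times A'$ does not decrease when $A$ and $A'$ are replaced by concentric arcs of the same measures. Apply it with $F=q(\pi)-q$. Then (5.5) does not increase when the two sets in $\psi_s$ are replaced by concentric arcs.

The resulting function is symmetric and nonincreasing, with values in $[0,1]$. Convolution with $F$ preserves symmetry and monotonicity. We may therefore replace first one factor $\psi_s$, and then the other, by the indicator of the centered arc of length $a_s=\int\psi_s\le\pi$, without increasing (5.5).

Thus (5.5) is at least $\pi^{-1}\int_0^\pi q(t)(a_s-t)_+\,dt$. The mean of $a_s$ is $\pi\alpha$, and Jensen's inequality finishes the proof. ∎

A *coupling* is a nonnegative array $W(a,b)$ with row sums $R(u_a^-)$ and column sums $R(u_b^+)$. Its *lag measure* is $\Gamma(j)=\sum_aW(a,a+j)$. Define
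$$d=d_r=\frac2{\pi^2}\int\frac{y}{\sinh2y}\,\nu_r(dy),\qquad \omega_j=\log_2\frac{j^2}{j^2-1}\quad(j\ge2).$$
Note that $\sum_{j\ge2}\omega_j=1$. Let $\Pi$ be the symmetric measure on $\mathbb Z$ with $\Pi(0)=0$, $\Pi(\pm1)=1$ and $\Pi(\pm j)=\omega_j$ for $j\ge2$. Its total mass is $4$.

**Lemma 2.** *For $r\ge2$ we have $d<0.06$. For each $0<t<\pi$ there is a coupling with lag measure*
$$\Gamma_t=\{(1-\lambda)\delta_0+\lambda\delta_{-1}\}*\{(H(t)-4d)\delta_0+d\,\Pi\}.$$

The proof is given in Section 5.4. By (5.3),
$$V(s)=\frac12\int_0^\pi\sin(t/2)\sum_{a,b}W(a,b)\{(-1)^bv(s+u_b^+)-(-1)^av(s+u_a^-)\}\,dt,$$
where $W$ is the coupling of Lemma 2 for the given $t$. The absolute value of the expression in braces has mean $2\alpha-2S(t,b-a)$ over $s$. Therefore
$$\mathbb M|V|\le\alpha\int_0^\pi e(t)\,dt-\int_0^\pi\sin(t/2)\sum_j\Gamma_t(j)S(t,j)\,dt. \tag{5.6}$$
The last integrand equals
$$\{e(t)-8d\sin(t/2)\}\,U(t,0)+d\sin(t/2)\sum_{j\ge1}\Pi(j)\{2U(t,0)+U(t,j)+U(t,-j)\}. \tag{5.7}$$

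We claim that $e'(t)\ge0.24\cos(t/2)$. For $r=2$ we have $e'=1/4$. For $r=3$ we have $e'(t)=(\pi-t)/8\ge\frac14\cos(t/2)$. For $r\ge4$, the Fourier series of $e$ and the bound $|\cos kx|\le k|\cos x|$ for odd $k$ give
$$e'(t)\ge\frac1\pi\Big(1-\sum_{k=3,5,\dots}k^{-2}\Big)\cos(t/2)\ge0.24\cos(t/2).$$

Since $d<0.06$, the function $e(t)-8d\sin(t/2)$ is nondecreasing, and it vanishes at $t=0$. Lemma 1 now applies to each term of (5.7), with $j=0$ for the first. As $\sum_{j\ge1}\Pi(j)=2$, the integral of (5.7) is at least $\int_0^\pi e(t)(\alpha-t/\pi)_+\,dt$. With (5.6), this proves (5.4). ∎

### 5.4. Proof of Lemma 2

We first couple neighboring points. The resulting lag measure has the wrong mean, and we correct it by rearranging mass among distant points. Let $C_*=0.915965\ldots$ denote Catalan's constant.

**Step 1: the size of $d$.** From
$$\frac1{\cosh y\,\sinh2y}=\frac12\Big(\frac1{\sinh y}-\frac{\sinh y}{\cosh^2y}\Big)$$
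we get $d_2=\{\frac72\zeta(3)-4C_*\}/\pi^2=0.0550\ldots$. For $r\ge3$, use
$$\frac1{\cosh y\,\sinh2y}\le\frac1{\sinh y\,\sinh 2y}=4\sum_{k=3,5,\dots}\Big\lfloor\frac{k+1}4\Big\rfloor e^{-ky}$$
and $\lfloor(k+1)/4\rfloor\le k/3$. This gives
$$d_r\le\frac{8r}{3\pi^2}\sum_{k=3,5,\dots}k^{-r}\le\frac8{\pi^2}\sum_{k=3,5,\dots}k^{-3}<0.05.$$

**Step 2: the neighbor coupling.** The points $u_a^\pm$ cut the line into intervals $I_i$, $i\in\mathbb Z$, with midpoints $i\pi/2$. Each interval joins a point $u_a^-$ to a point $u_b^+$, and we call it an edge. The edges in one parity class of $i$ have lag $b-a=0$ and length $t$. Those in the other class have lag $-1$ and length $\pi-t$.

Give $I_i$ the weight
$$W_i=\sum_{j\ge0}\int_{I_{|i|+1+2j}}(-R')\ \ge0.$$
If $u$ is the common endpoint of $I_i$ and $I_{i+1}$, then $W_i+W_{i+1}=R(u)$. So these weights form a coupling. Write its lag measure as
$$H\{(1-\lambda)\delta_0+\lambda\delta_{-1}\}+\xi(\delta_{-1}-\delta_0). \tag{5.8}$$

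Sum $u_b^+-u_a^-$ against the weights over $|i|\le i_0$, and let $i_0\to\infty$. The boundary terms vanish, because $uR(u)\to0$. By the mirror symmetry,
$$-\pi\xi=2\,\mathrm{p.v.}\sum_bu_b^+R(u_b^+)=\frac2\pi\int\frac{y\sin2u_0^+}{\cosh2y-\cos2u_0^+}\,\nu_r(dy).$$
The second equality uses the partial fraction expansion of $\operatorname{Re}\cot(u+iy)$. The interchange of sum and integral is justified because $\nu_r$ is finite and the symmetric partial sums are bounded by the total variation of $u\mapsto uP_y(u)$, which does not depend on $y$.

Since $|\sin x|/(\cosh2y-\cos x)\le1/\sinh2y$, we conclude that
$$|\xi|\le d.$$

**Step 3: a lower bound for the weights.** Let $\ell_i=|I_{i+1}|/\pi$. Thus $\ell_i=1-\lambda$ for edges of lag $0$, and $\ell_i=\lambda$ for edges of lag $-1$. We claim that
$$W_i\ge\ell_id\times\begin{cases}2,&|i|\le1,\\4/i^2,&|i|\ge2.\end{cases} \tag{5.9}$$

We first reduce to $r=2$. The ratio $-R_r'(u)/d_r$ equals $\pi u$ times the mean of $\sinh(2y)/(u^2+y^2)^2$ under the probability measure proportional to $y\,\nu_r(dy)/\sinh2y$. For $u\ge1$ this function increases in $y$, since its logarithmic derivative exceeds $2-2/u$. The density $d\nu_r/d\nu_2$ is proportional to $y^{r-2}$ for even $r$ and to $y^{r-2}\coth y$ for odd $r$, so it is nondecreasing. Chebyshev's association inequality and $d_2<1/16$ now give
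$$-R_r'(u)\ge\frac{d_r}{d_2}\{-R_2'(u)\}\ge16d\,\{-R_2'(u)\}\qquad(u\ge1). \tag{5.10}$$

Next, $y/(u^2+y^2)=\int_0^\infty e^{-ux}\sin(xy)\,dx$, and the cosine transform of $1/\cosh y$ is $(\pi/2)/\cosh(\pi x/2)$. It follows that
$$R_2(u)=\frac12\int_0^\infty e^{-2ux/\pi}\frac{\sinh x}{\cosh^2x}\,dx\qquad(u>0).$$
Hence $-R_2'$ is convex and decreasing. For $i\ge1$, (5.10) and Jensen's inequality on each interval give $W_i\ge16d\,\ell_ib_i$, where
$$b_i=\pi\sum_{j\ge0}\Big|R_2'\Big(\frac{(i+1+2j)\pi}2\Big)\Big|=\frac12\int_0^\infty\frac{xe^{-ix}}{\cosh^2x}\,dx.$$
Expanding $1/\cosh^2x$ in powers of $e^{-2x}$, we find
$$b_1=C_*-\frac\pi4>\frac18,\qquad b_2=\frac{\pi^2}{24}-\frac{\log2}2>\frac1{16},\qquad b_3=2+\frac\pi4-3C_*.$$
A change of variable shows that $i^2b_i$ increases with $i$. This proves (5.9) for $i\ne0$.

Finally, $W_0=W_2+\int_{I_1}(-R')$. The interval $I_1\subset[0,\pi]$ is centered at $\pi/2$, so at least a fraction $1-1/\pi$ of it lies in $[1,\pi]$. Since $\pi|R_2'(\pi)|=b_1-b_3=0.0930\ldots$, (5.10) gives
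$$\int_{I_1}(-R')\ge16d\,\ell_0(1-1/\pi)(b_1-b_3)>d\,\ell_0.$$
This proves (5.9) for $i=0$.

**Step 4: the rearrangement.** Fix a parity class $\iota\in\{0,1\}$. Let $j_0\in\{0,-1\}$ be its lag and $\ell$ its common value of $\ell_i$.

A *cycle* on edges $i_1,\dots,i_k$ of this class removes the same mass from each edge. It then uses that mass to join the $u^-$ endpoint of each edge to the $u^+$ endpoint of the next, in cyclic order. The marginals are unchanged, and the new lags are $j_0+(i_{s+1}-i_s)/2$. We perform two kinds of cycles.

*(a) Triples.* For each $j\ge2$ take the triple $(-j,\iota,j)$ if $j\equiv\iota\pmod2$, and the triple $(1-j,\iota,1+j)$ otherwise. Use this triple and its mirror image, each with mass $\ell d\omega_j/2$. Run a fraction $(1+\xi/d)/2$ of the mass in increasing order, and the rest in decreasing order.

In increasing order, the new lags relative to $j_0$ are $\lfloor j/2\rfloor$, $\lceil j/2\rceil$ and $-j$. In decreasing order their signs are reversed. We have
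$$\omega_{2j-1}+2\omega_{2j}+\omega_{2j+1}=\omega_j\quad(j\ge2),\qquad 2\omega_2+\omega_3=1.$$
So the triples together put mass $\ell d\omega_j$ at each of the relative lags $\pm j$, $j\ge2$, and mass $\ell(d\pm\xi)/2$ at the relative lags $\pm1$.

*(b) Pairs.* Take the pair $(-\iota,2-\iota)$ and its mirror image, with equal masses. Their total mass is $\ell(d-\xi)/2$ if $j_0=0$, and $\ell(d+\xi)/2$ if $j_0=-1$. This total lies in $[0,\ell d]$, and it is added at each of the relative lags $\pm1$.

In units of $\ell d$, the mass removed from $I_i$ is at most:

- $1+1=2$, for $i=0$;
- $\frac12+\frac12\omega_2+1<2$, for $|i|=1$;
- $\omega_2+\frac12\omega_3+\frac12=1$, for $|i|=2$;
- $\frac12\omega_{|i|-1}+\omega_{|i|}+\frac12\omega_{|i|+1}=-\frac12\log_2(1-4/i^2)\le4/i^2$, for $|i|\ge3$.

By (5.9), all weights remain nonnegative.

The class of lag $0$ changes the lag measure by
$$(1-\lambda)\{d(\Pi-4\delta_0)-\xi(\delta_{-1}-\delta_0)\}.$$
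The class of lag $-1$ changes it by
$$\lambda\{d(\Pi-4\delta_0)*\delta_{-1}-\xi(\delta_{-1}-\delta_0)\}.$$
Adding both changes to (5.8) cancels the terms in $\xi$ and gives $\Gamma_t$. ∎

### 5.5. Proof of Theorem 4

By rescaling $K$ and $h$, assume that $M_0=1$. The moment condition makes $\phi_K$ continuously differentiable. Hence $\phi_K(\omega)=o(1-\omega)$ as $\omega\uparrow1$.

Fix $\omega\in(1/3,1)$, $b<B$ and $A>0$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-A,A]$. Let $f_0$ be a Cauchy density with $\sup|f_0^{(m)}|<B-b$. With $a=h/\omega$, the functions
$$f_\pm(x)=f_0(x)\pm ba^{m+1}\frac d{dx}\{\chi(x)Q_{m+1}(x/a)\}$$
belong to $\mathcal C_{m,B}$ for large $n$.

By Jensen's inequality and the triangle inequality, the maximal risk is at least the norm of half the difference of the biases at $f_+$ and $f_-$. Up to sign, this half difference equals
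$$ba^r\big[\chi\cdot\{Q_r(\cdot/a)-K_h*Q_r(\cdot/a)\}+O(h)\big],$$
uniformly on the line. Convolution with $K_h$ removes every harmonic of $Q_r(\cdot/a)$ except the first. So $|K_h*Q_r(\cdot/a)|\le(4/\pi)|\phi_K(\omega)|$.

Apply Fejér's lemma, using large finite exponents when $p=\infty$. Then let $A$ and the order of $Q_r$ tend to infinity, and let $b\uparrow B$. For $\omega$ close to $1$, the lower limit in the theorem is at least
$$B\omega^{-r}\{\kappa_{r,p}-(4/\pi)|\phi_K(\omega)|\}=B\kappa_{r,p}\{1+r(1-\omega)+o(1-\omega)\}.$$
This exceeds $B\kappa_{r,p}$ when $\omega$ is close enough to $1$. ∎
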